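# Minimax rates in the number and length of paths for sparse Ornstein–Uhlenbeck drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a sparse $d\times d$ Ornstein–Uhlenbeck drift from $N$ i.i.d. paths of length $T$, without stability and without any assumption on the initial law. We find the minimax risk up to universal constants on both sides of a phase transition located at the row sparsity $k$. Above the transition, a penalized likelihood estimator attains the optimal rate jointly in $N$, $T$, the dimension, the sparsity and the norm of the drift. Below it, every estimator incurs an additional error that does not decrease with $T$. Uniformly consistent estimation as $T\to\infty$ is possible exactly when $N\ge\min\{k+1,d\}$.

## 1. Introduction

Longitudinal studies follow many variables on several independent subjects. The Ornstein–Uhlenbeck (OU) process is the basic continuous-time model for such data, and in high dimension its drift matrix is usually taken to be sparse. Such a study has two resources: the number $N$ of paths and their length $T$.

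Nakakita (2025) proved that Lasso and Slope estimate a drift with $s$ non-zero entries with squared $\ell^2$ error of order $s\log(ed^2/s)/N$, and that this order is optimal for $T=1$. That theorem requires subgaussian initial values and $N$ at least a multiple of $d$. A variant requires instead $N$ at least a multiple of $s\log(ed^2/s)$, together with an effective-rank condition. The constants and the tuning parameters depend on the unknown drift and initial law, and they can grow exponentially in $T$.

Our main contribution removes these restrictions and determines the role of $T$. Consider drifts with at most $s$ non-zero entries, at most $k$ in each row, and operator norm at most $L$, where $2d\le s\le kd$. Put
$$\psi=\frac{(1+LT)\,s\log(ed^2/s)}{NT^2}.$$
Up to universal constants, the minimax squared $\ell^2$ risk under the worst initial law is
$$
\begin{cases}
\psi\wedge L^2d, & N\ge 2k,\\
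\left(\psi+L^2s/N\right)\wedge L^2d, & N<k\text{ and }N\le d/3.
\end{cases}
$$
One estimator attains both rates without knowing $s$, $k$ or the initial law. For fixed $T$ and $L$, the rate of Nakakita (2025) therefore holds for every $N\ge1$ and every initial law. The second line shows that longer paths cannot replace additional paths. We also locate the transition exactly.

The upper bound rests on a self-normalized martingale inequality without the usual log-determinant term, valid as soon as $N>k$. The lower bounds use families of drifts whose paths have the same, or nearly the same, conditional law given their endpoints.

Our estimator uses an $\ell^0$-type penalty and searches over the supports of each row, so it is more costly than Lasso and Slope. Under the subgaussian assumption and $N\gtrsim d\log(ed^2/s)$, we also attain the rate $\psi$ in polynomial time.

### 1.1. Literature reviews

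For one long ergodic path, sparse OU drift estimation was developed by Gaïffas and Matulewicz (2019), Ciołek et al. (2020) and Dexheimer and Strauch (2024). Dexheimer and Jeszka (2026) treat discrete observations with Lévy noise. For i.i.d. paths, the closest work is Nakakita (2025), whose model we use.

In discrete time, Fattahi and Sojoudi (2018) study sparse identification from several trajectories. Without sparsity, Tu et al. (2024) show that least squares performs as on independent data once the number of trajectories exceeds a multiple of the dimension. They also find slower regression rates with fewer trajectories. Zhou and Tu (2026) sharpen the parameter error bounds with many trajectories. In our problem, the row sparsity takes the place of the dimension.

For one possibly explosive OU path, Basak and Lee (2008) prove consistency of the maximum likelihood estimator when the explosive eigenvalues are distinct. Explosive roots of geometric multiplicity above one make least squares inconsistent in vector autoregressions (Nielsen, 2008; Phillips and Magdalinos, 2013). Our lower bounds use repeated explosive eigenvalues too, but they apply to every estimator. That different Markov processes can share their bridges is classical (Fitzsimmons, 1998).

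### 1.2. Notation

For a vector or matrix, $\|\cdot\|_p$ is the entrywise $\ell^p$ norm and $\|\cdot\|_0$ counts non-zero entries. The operator norm is $\|\cdot\|_{\rm op}$, and $\|v\|_G^2=v^\top Gv$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. TV is the total variation distance. We set
$$\phi(m)=m\log(ed/m),\qquad \phi(0)=0.$$
On $[0,d]$ this function is increasing and concave, and $\phi(m)\ge m$.

### 1.3. Paper organization

Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendices A and B.

## 2. Problem setup

We continuously observe the solutions of
$$dx_i(t)=A_0x_i(t)\,dt+dw_i(t),\qquad x_i(0)=\xi_i,\qquad t\in[0,T],\quad i=1,\dots,N.$$
The $w_i$ are independent standard Wiener processes in $\mathbb R^d$. The $\xi_i$ are i.i.d. with law $\mu$ and independent of the $w_i$. Let $a_j\in\mathbb R^d$ be the $j$-th row of $A_0$, and let $k_j=\|a_j\|_0$. The scaled negative log-likelihood is
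$$\mathcal L_N(A)=\frac1N\sum_{i=1}^N\left(-\int_0^T(Ax_i)^\top dx_i+\frac12\int_0^T\|Ax_i\|_2^2\,dt\right).$$

Fix an integer $\bar k$ with $0\le\bar k\le(N-1)\wedge d$, and put
$$\rho=\frac{N}{N-\bar k},\qquad \lambda=160\rho\log(e\rho).$$
Writing $b_j$ for the rows of $B$, define
$$\hat A\in\operatorname*{arg\,min}_{B:\ \max_j\|b_j\|_0\le\bar k}\left\{\mathcal L_N(B)+\frac\lambda N\sum_{j=1}^d\phi(\|b_j\|_0)\right\}.\tag{1}$$
The penalty has the form used by Birgé and Massart (2001) in Gaussian regression, and the problem separates over rows. The *default choice* is $\bar k=\lfloor N/2\rfloor\wedge d$. It gives $\lambda\le C$ and involves no unknown quantity.

Given $L>0$, let $\check A$ be obtained by projecting each row of $\hat A$ onto the Euclidean ball of radius $L$. We write
$$n=\frac{NT^2}{1+LT},\qquad\text{so that}\qquad \psi=\frac{s\log(ed^2/s)}{n}.$$

## 3. Theoretical results

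### 3.1. Assumptions

Except in Proposition 3.3, the upper bounds assume nothing about $\mu$; they hold conditionally on arbitrary initial values. The drift may be stable, explosive or non-diagonalizable.

For the minimax statements, define
$$\Theta=\{A:\ \|A\|_0\le s,\ \text{each row has at most }k\text{ non-zero entries},\ \|A\|_{\rm op}\le L\},$$
$$\mathcal R_\mu=\inf_{\tilde A}\sup_{A_0\in\Theta}\mathbb E\|\tilde A-A_0\|_2^2,\qquad \mathcal R=\sup_\mu\mathcal R_\mu .$$
The infimum runs over all estimators, which may depend on $\mu$. The choice $k=d$ imposes no restriction on the rows.

### 3.2. Upper bounds for errors

**Proposition 3.1.** Let $k_j\le\bar k$ and $t\ge0$. With probability at least $1-d^{-2}e^{-t}$,
$$\frac1N\sum_{i=1}^N\int_0^T\langle\hat a_j-a_j,x_i(u)\rangle^2du\le\frac{6\lambda(\phi(k_j)+t)}N,\qquad \|\hat a_j\|_0\le144k_j+6t,$$
and, if $\|A_0\|_{\rm op}\le L$,
$$\|\check a_j-a_j\|_2^2\le\frac{C\lambda(\phi(k_j)+t)}{n}.$$

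**Corollary 3.2.** Let $1\le s\le d^2$ and $\|A_0\|_0\le s$.

(i) If $\max_jk_j\le\bar k$, then
$$\mathbb E\,\frac1N\sum_{i=1}^N\int_0^T\|(\hat A-A_0)x_i\|_2^2\,dt\le\frac{C\lambda s\log(ed^2/s)}N .$$
If also $\|A_0\|_{\rm op}\le L$, then
$$\mathbb E\|\check A-A_0\|_2^2\le C\lambda\psi,\qquad \mathbb E\|\check A-A_0\|_1\le C\sqrt{\lambda s\psi}.$$

(ii) Let $\|A_0\|_{\rm op}\le L$ and use the default choice. For every $N\ge1$,
$$\mathbb E\|\check A-A_0\|_2^2\le C\left\{(\psi+L^2s/N)\wedge L^2d\right\}.$$

*Remark 1.* The squared $\ell^2$ bounds of Nakakita (2025) have order $(\kappa_{\max}/\kappa_{\min}^2)\,s\log(ed^2/s)/N$. Here $\kappa_{\max}$ and $\kappa_{\min}$ are the extreme eigenvalues of $\Sigma=\mathbb E\int_0^Tx_1x_1^\top dt$. Take $A_0=L\operatorname{diag}(1,-1,\dots,-1)$ and $\xi_i=0$. Then
$$\kappa_{\max}/\kappa_{\min}^2\ge(e^{2LT}-1-2LT)/T^2,$$
and those bounds need at least a multiple of $d$ paths. Corollary 3.2(i) has the factor $(1+LT)/T^2$ instead and needs two paths, whatever $d$ is.

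With many paths, the improvement in $T$ does not require a combinatorial search.

**Proposition 3.3.** Suppose that, for some $K\ge1$ and all $v$,
$$\|\langle\xi_1,v\rangle\|_{\psi_2}\le K(\mathbb E\langle\xi_1,v\rangle^2)^{1/2}<\infty,$$
where $\|\cdot\|_{\psi_2}$ is the subgaussian norm. Let $1\le s\le d^2$, $\|A_0\|_0\le s$, $\|A_0\|_{\rm op}\le L$ and $N\ge CK^4d\log(ed^2/s)$. There are an estimator $\tilde A$ and an event $\mathcal E$ such that
$$\mathbb P(\mathcal E)\ge1-e^{-d},\qquad \mathbb E\big[\|\tilde A-A_0\|_2^2\,1_{\mathcal E}\big]\le C\psi .$$
The estimator is computed in polynomial time from $s$, $L$ and the matrices $\int x_ix_i^\top dt$ and $\int dx_i\,x_i^\top$.

### 3.3. Lower bounds for errors

**Proposition 3.4.** Let $2\le k\le d$ and $2d\le s\le kd$. The following hold for every $T>0$.

(i) If $\mu$ is the point mass at zero, then $\mathcal R_\mu\ge c(\psi\wedge L^2d)$.

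(ii) If $6N\le k\wedge\sqrt s$, then $\mathcal R_\mu\ge cL^2(d\wedge s/N)$ for *every* $\mu$.

(iii) If $N<k$ and $N\le d/3$, then $\mathcal R_\mu\ge cL^2(d\wedge s/N)$ for some centred Gaussian $\mu$.

(iv) If $N\le k\wedge(d-1)$ and $s\ge3N$, then $\mathcal R_\mu\ge c_NL^2$ for some centred Gaussian $\mu$. Here $c_N>0$ depends only on $N$.

Together with the upper bounds, this gives our main result.

**Theorem 3.5.** Let $2\le k\le d$, $2d\le s\le kd$ and $L,T>0$.

(a) If $N\ge2k$, then $\mathcal R\asymp\psi\wedge L^2d$. For $\eta>0$, the same holds when $N\ge(1+\eta)k$, with constants depending only on $\eta$.

(b) If $N<k$ and $N\le d/3$, then $\mathcal R\asymp(\psi+L^2s/N)\wedge L^2d$.

(c) Let $s\ge3k$ and fix every parameter except $T$. Then $\mathcal R\to0$ as $T\to\infty$ if and only if $N\ge(k+1)\wedge d$.

*Remark 2.* The Gaussian laws in Proposition 3.4(iii) and (iv) have large variances, chosen depending on $T$ and the other parameters. The transition also occurs without them. For paths started at zero, (a) still holds, and the rate in (b) holds whenever $6N\le k\wedge\sqrt s$. For the row-sparse class $s=kd$, this condition is simply $6N\le k$.

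## 4. Concluding remarks

When $N\ge2k$ and $LT\ge1$, the minimax rate depends on the design only through the total observation time $NT$. In the regime of Theorem 3.5(b), it stops improving once $LT$ reaches $\log(ed^2/s)$.

Three questions remain open.

(i) We have not found the risk up to universal constants when $N/k\downarrow1$, or when $d/3<N<k$.

(ii) For paths started at zero, we do not know the rate when $\sqrt s\ll N\ll k$.

(iii) We do not know whether $\psi$ is attainable in polynomial time when $k$ grows and $2k\le N\ll d$. We make no new claim about Lasso or Slope in that range.

## Appendix A. Proofs of preliminary results

In this appendix we condition on the initial values and treat them as deterministic. Put
$$G=\sum_{i=1}^N\int_0^Tx_ix_i^\top dt,\qquad \bar G=\mathbb EG,\qquad M_j=\sum_{i=1}^N\int_0^Tx_i\,dw_i^{(j)}.$$
Almost surely $G$ is positive definite, because $\langle v,x_1\rangle$ has quadratic variation $\|v\|_2^2t$ for all $v$. The variable $\langle M_j,u\rangle$ is the terminal value of a continuous martingale with terminal quadratic variation $\|u\|_G^2$. Hence
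$$\mathbb E\exp\left(\langle M_j,u\rangle-\tfrac12\|u\|_G^2\right)\le1.\tag{2}$$

### A.1. Fundamental decomposition

Write $x_i=x_i^0+x_i^1$, where $x_i^0(t)=e^{tA_0}\xi_i$ and $x_i^1(t)=\int_0^te^{(t-u)A_0}dw_i(u)$. The $x_i^1$ are i.i.d. centred Gaussian processes. This yields a comparison with $\chi_N^2/N$ that does not depend on the dynamics.

**Lemma A.1.** For $v\in\mathbb R^d$ and $\alpha\in\mathbb R$ with $1+\alpha\|v\|_{\bar G}^2/N>0$,
$$\mathbb E\exp\left(-\tfrac\alpha2\|v\|_G^2\right)\le\left(1+\alpha\|v\|_{\bar G}^2/N\right)^{-N/2}.$$

*Proof.* Expand in an orthonormal eigenbasis of the covariance operator of $\langle v,x_1^1\rangle$ on $L^2[0,T]$. This gives $\|v\|_G^2=\sum_{i,l}(b_{il}+\sigma_lg_{il})^2$ with independent standard normal $g_{il}$. Let $\sigma^2=\sum_l\sigma_l^2$ and $b^2=\sum_{i,l}b_{il}^2$. Then $\|v\|_{\bar G}^2=N\sigma^2+b^2$ and $\omega:=1+\alpha\sigma^2>0$.

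For either sign of $\alpha$, we have $\prod_l(1+\alpha\sigma_l^2)\ge\omega$ and $\alpha/(1+\alpha\sigma_l^2)\ge\alpha/\omega$. The expectation therefore equals
$$\prod_l(1+\alpha\sigma_l^2)^{-N/2}\exp\Big(-\frac12\sum_{i,l}\frac{\alpha b_{il}^2}{1+\alpha\sigma_l^2}\Big)\le\Big(\omega\,e^{\alpha b^2/(N\omega)}\Big)^{-N/2}\le\Big(\omega+\frac{\alpha b^2}N\Big)^{-N/2}.\qquad\square$$

### A.2. Eigenvalue behaviours

We use a block small-ball argument in the spirit of Simchowitz et al. (2018), after projecting out the contribution of the initial values.

**Lemma A.2.** Let $\|A_0\|_{\rm op}\le L$, let $V\subset\mathbb R^d$ be a fixed subspace with $\dim V\le N$, and let $t\ge0$. With probability at least $1-e^{-t}$,
$$\|v\|_G^2\ge\frac{cN^2T^2}{N(1+LT)+t}\|v\|_2^2\qquad\text{for all }v\in V.$$

*Proof.* Put $q=\lceil4+2LT+t/N\rceil$, $h=T/q$ and $D=Nq$. Then $Lh\le1/2$ and $D\ge4N\vee t$. Define $X:V\to\mathbb R^D$ by
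$$(Xv)_{i,r}=h^{-3/2}\int_{(r-1)h}^{rh}\langle v,x_i(u)\rangle\,du,\qquad i\le N,\ r\le q.$$
Split $X=X^0+X^1$ as in Section A.1. The deterministic map $X^0$ has rank at most $N$. So there is a deterministic $(D-N)\times D$ matrix $\Pi$ with orthonormal rows and $\Pi X^0=0$. With $Y=\Pi X^1$, the Cauchy–Schwarz inequality gives
$$\|v\|_G\ge h\|Xv\|_2\ge h\|Yv\|_2.\tag{3}$$

(Step i) Fix a unit vector $v\in V$, and let $\Sigma_v$ be the covariance matrix of $X^1v$. For $y\le h$ we have $\|e^{yA_0^\top}v-v\|_2\le e^{1/2}-1<2/3$. Given the path up to time $(r-1)h$, the entry $(X^1v)_{i,r}$ thus has variance
$$h^{-3}\int_0^h\Big\|\int_0^ue^{yA_0^\top}v\,dy\Big\|_2^2du\ge\frac1{27}.$$
Its variance given only the earlier entries is at least as large, so $\det\Sigma_v\ge27^{-D}$.

The matrix $\Sigma_v$ is block diagonal over $i$. Each block has trace at most $h^{-2}T^2e^{2LT}\le q^2e^q\le e^{2q}$, so $\|\Sigma_v\|_{\rm op}\le e^{2q}$. By Cauchy interlacing,
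$$\det(\Pi\Sigma_v\Pi^\top)\ge27^{-D}e^{-2qN}=(27e^2)^{-D}.$$
Hence the density of $Yv$ is at most $C^D$. A ball of radius $2\delta\sqrt D$ in $\mathbb R^{D-N}$ has volume at most $C^D\delta^{D-N}$. Therefore, for $\delta\in(0,1)$,
$$\mathbb P(\|Yv\|_2\le2\delta\sqrt D)\le C^D\delta^{D-N}.\tag{4}$$

(Step ii) For each unit $v\in V$,
$$\mathbb P(\|Yv\|_2^2>20e^{2q}D)\le\mathbb P(\chi_D^2>20D)\le2^{D/2}e^{-5D}.$$
A $1/2$-net of the unit sphere of $V$ has at most $5^N$ points. It follows that $\|Y\|_{\rm op}\le9e^q\sqrt D$ with probability at least $1-e^{-D}/2$.

Now take a $\delta/(9e^q)$-net of that sphere with at most $(27e^q/\delta)^N\le C^D\delta^{-N}$ points. The event in (4) occurs at some net point with probability at most $C^D\delta^{D-2N}\le(C\sqrt\delta)^D$. For a small universal $\delta$, this is at most $e^{-D}/2$.

Outside these two exceptional events, $\|Yv\|_2\ge\delta\sqrt D$ for all unit $v\in V$. By (3), $\|v\|_G^2\ge\delta^2N^2T^2/D$. Finally, $D\le5(N(1+LT)+t)$. $\square$

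### A.3. Tail bounds for the martingale term

We bound an offset supremum, in the sense of Liang et al. (2015). The method of mixtures (de la Peña et al., 2009) integrates (2) against a probability measure and produces a log-determinant. We first apply Hölder's inequality, as is customary for Hellinger integrals of diffusions (Kutoyants, 2004). Lemma A.1 then makes the result integrable against Lebesgue measure.

**Lemma A.3.** Let $\theta=1/(2\rho)$, and let $U\subset\mathbb R^d$ be a fixed affine subspace of dimension $m\le\bar k$. Put $F(u)=\langle M_j,u\rangle-\|u\|_G^2$ and $F^*=\sup_UF$. Then
$$\mathbb E\,e^{\theta F^*/2}\le(12/\theta)^{m/4}.$$

*Proof.* Let $\nu=(1-\theta)N$, so that $\nu-m\ge\theta N\ge1/2$. We have
$$e^{\theta F(u)}=\Big(e^{\langle M_j,u\rangle-\|u\|_G^2/2}\Big)^\theta\Big(e^{-\frac{\theta}{2(1-\theta)}\|u\|_G^2}\Big)^{1-\theta}.$$
Hölder's inequality, (2) and Lemma A.1 give
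$$\mathbb Ee^{\theta F(u)}\le(1+\theta\|u\|_{\bar G}^2/\nu)^{-\nu/2}.\tag{5}$$
This settles the case $m=0$.

For $m\ge1$, write $U=\{u_0+Qz:z\in\mathbb R^m\}$ with $Q^\top\bar GQ=I$ and $Q^\top\bar Gu_0=0$. Then $\|u_0+Qz\|_{\bar G}\ge\|z\|_2$. Let $H=Q^\top GQ$. Since $F$ is quadratic,
$$\int_{\mathbb R^m}e^{\theta F(u_0+Qz)}dz=(\pi/\theta)^{m/2}(\det H)^{-1/2}e^{\theta F^*}.$$
Moreover,
$$\int_{\mathbb R^m}(1+\theta\|z\|_2^2/\nu)^{-\nu/2}dz=(\pi\nu/\theta)^{m/2}\,\frac{\Gamma((\nu-m)/2)}{\Gamma(\nu/2)}.$$
Log-convexity of $\Gamma$ gives $\Gamma(y)/\Gamma(y+\frac12)\le\sqrt{y+1/2}/y\le\sqrt{3/y}$ for $y\ge1/4$. Integrate (5) and use this inequality $m$ times, always with $y\ge\theta N/2$. We obtain
$$\mathbb E\big[(\det H)^{-1/2}e^{\theta F^*}\big]\le(6/\theta)^{m/2}.\tag{6}$$

Next apply Hadamard's and Hölder's inequalities, the bound $\sqrt y\le e^{y/4}$, and Lemma A.1 with $\alpha=-m/2$:
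$$\mathbb E(\det H)^{1/2}\le\max_l\mathbb EH_{ll}^{m/2}\le\max_l\mathbb Ee^{mH_{ll}/4}\le\Big(1-\frac m{2N}\Big)^{-N/2}\le2^{m/2}.$$
Combining this with (6) by the Cauchy–Schwarz inequality proves the lemma. $\square$

## Appendix B. Proofs of main results

### B.1. Proofs of the upper bounds

*Proof of Proposition 3.1.* Condition on the initial values. Let $\beta=4+\frac14\log(12/\theta)$, and note that $\lambda\ge16\beta/\theta$. For $S\subset\{1,\dots,d\}$ with $|S|\le\bar k$, let $\mathbb R^S$ be the space of vectors supported in $S$, and put
$$U_S=\tfrac14(\mathbb R^S-a_j),\qquad V_S=\operatorname{span}(\mathbb R^S,a_j),\qquad t_S=4\phi(|S|)+4\phi(k_j)+t.$$
Here $\dim U_S=|S|$ and $\dim V_S\le\bar k+1\le N$.

By Lemma A.3 and Markov's inequality, the bound
$$\sup_{U_S}F\le\frac2\theta\big\{\beta\phi(|S|)+\beta\phi(k_j)+t\big\}\tag{7}$$
fails with probability at most $e^{-t_S}$. When $\|A_0\|_{\rm op}\le L$, the same is true of the conclusion of Lemma A.2 for $(V_S,t_S)$. If $S=\emptyset$ and $k_j=0$, both statements hold trivially. Since $\binom dm\le e^{\phi(m)}$, the total failure probability over all other cases is at most
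$$2e^{-t}\Big(\sum_{m=1}^de^{-3\phi(m)}+(ed)^{-4}\Big)\le2e^{-t}\big(d(ed)^{-3}+(ed)^{-4}\big)\le d^{-2}e^{-t}.$$
We work on the complementary event.

Let $\Delta=\hat a_j-a_j$, let $S$ be the support of $\hat a_j$, and put $\hat k=|S|$ and $p=\phi(k_j)+t$. Since $a_j$ is feasible in the $j$-th row of (1),
$$\tfrac12\|\Delta\|_G^2-\langle M_j,\Delta\rangle+\lambda\phi(\hat k)\le\lambda\phi(k_j).$$
Equivalently, $\frac14\|\Delta\|_G^2+\lambda\phi(\hat k)\le\lambda\phi(k_j)+4F(\Delta/4)$. By (7),
$$\|\Delta\|_G^2+2\lambda\phi(\hat k)\le6\lambda p.\tag{8}$$
This proves the first assertion and shows that $\phi(\hat k)\le3p$.

If $k_j=0$, it follows that $\hat k\le3t$. If $\hat k>144k_j>0$, then
$$\phi(k_j)\le\frac{k_j}{\hat k}\Big(1+\log\frac{\hat k}{k_j}\Big)\phi(\hat k)\le2\sqrt{k_j/\hat k}\,\phi(\hat k)\le\phi(\hat k)/6,$$
so $\hat k\le\phi(\hat k)\le6t$. This proves the second assertion.

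Finally, $\Delta\in V_S$ and $t_S\le16p$. Lemma A.2 and (8) give
$$\|\Delta\|_2^2\le C\lambda p\,\frac{N(1+LT)+p}{N^2T^2}.$$
Since $\|a_j\|_2\le L$, we have $\|\check a_j-a_j\|_2\le\|\Delta\|_2\wedge2L$. If $p\le NLT$, the last display is at most $C\lambda p/n$. If $p>NLT$, then $4L^2\le4Lp/(NT)\le4p/n$. $\square$

*Proof of Corollary 3.2.* (i) Integrate the tail bounds of Proposition 3.1 and sum over $j$. By concavity,
$$\sum_j\big(\phi(k_j)+d^{-2}\big)\le d\,\phi(s/d)+1\le2s\log(ed^2/s).$$
This gives the first two bounds. In the same way, $\mathbb E\|\check A-A_0\|_0\le Cs$. The $\ell^1$ bound follows from $\|B\|_1\le\|B\|_0^{1/2}\|B\|_2$ and the Cauchy–Schwarz inequality.

(ii) Every row contributes at most $4L^2$. At most $2s/N$ rows have $k_j>\bar k$, and the other rows contribute at most $C\psi$ in total, as in (i). $\square$

*Proof of Proposition 3.3.* We correct a pilot estimator with predictable weights, as in online debiasing (Deshpande et al., 2018), and then threshold.

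(Step i) Let $J=\lceil\log(ed^2/s)\rceil$. Choose disjoint batches $I_0,\dots,I_J$ of paths, of sizes
$$N_r=\lfloor2^{-r-2}N\rfloor+\lfloor N/(2J+2)\rfloor.$$
Then $N_r\ge2^{-r-2}N$ and $N_r\ge CK^4d$. Put
$$G_r=\frac1{N_r}\sum_{i\in I_r}\int_0^Tx_ix_i^\top dt,\qquad Y_r=\frac1{N_r}\sum_{i\in I_r}\int_0^Tdx_i\,x_i^\top,\qquad P=G_0^{-1}.$$
Start from $B_{J+1}=Y_0P$ and set
$$B_r=B_{r+1}+(Y_r-B_{r+1}G_r)P,\qquad r=J,\dots,1.$$
Let $\tilde A$ be the entrywise soft-thresholding of $B_1$ at a level $\tau$ fixed below.

Write $W_r=Y_r-A_0G_r$, $Q_1=I$ and $Q_{r+1}=(I-G_rP)Q_r$. The recursion gives
$$B_1-A_0=Z+W_0PQ_{J+1},\qquad Z=\sum_{r=1}^JW_rPQ_r.$$

(Step ii) Let $\Sigma$ be as in Remark 1. Since $\|e^{uA_0^\top}v\|_2\ge e^{-Lu}\|v\|_2$,
$$\kappa_{\min}\ge\int_0^T\!\!\int_0^te^{-2Lu}du\,dt\ge\frac{T(1-e^{-LT})}{4L}\ge\frac n{4N}.$$
For each $t$, the subgaussian norm of $\langle v,x_1(t)\rangle$ is at most $CK$ times its $L^2$ norm. Hence $\int_0^T\langle v,x_1\rangle^2dt$ has subexponential norm at most $CK^2\|v\|_\Sigma^2$.

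Let $\mathcal E$ be the event that $\|\Sigma^{-1/2}G_r\Sigma^{-1/2}-I\|_{\rm op}\le1/10$ for all $r$. Bernstein's inequality and a $1/4$-net give
$$\mathbb P(\mathcal E^c)\le2\cdot9^d\sum_{r=0}^Je^{-cN_r/K^4}\le e^{-d}.$$
On $\mathcal E$ we have $\|\Sigma^{-1/2}(I-G_rP)\Sigma^{1/2}\|_{\rm op}\le2/9$, and therefore
$$\|\Sigma^{1/2}PQ_r\|_{\rm op}^2\le C\,16^{-r}N/n.\tag{9}$$

(Step iii) The Itô isometry gives $\mathbb E\|W_0\Sigma^{-1/2}\|_2^2=d^2/N_0$. By (9) and the choice of $J$,
$$\mathbb E\big[\|W_0PQ_{J+1}\|_2^21_{\mathcal E}\big]\le Cs/n.\tag{10}$$

The matrix $PQ_r$ depends only on batches $0,\dots,r-1$. Running the paths one after another in batch order makes each entry $Z_{jl}$ the terminal value of a continuous local martingale. Its quadratic variation is $\sum_rN_r^{-1}\|PQ_re_l\|_{G_r}^2$. By (9), on $\mathcal E$ this is at most $\sigma^2:=C_0/n$, where $C_0$ is universal. Thus
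$$\mathbb P(|Z_{jl}|>y,\ \mathcal E)\le2e^{-y^2/(2\sigma^2)}.$$

Take $\tau^2=2\sigma^2\log(ed^2/s)$. Soft-thresholding $A_0+Z$ gives an error at most $|Z_{jl}|+\tau$ on the support of $A_0$, and $(|Z_{jl}|-\tau)_+$ elsewhere. Its expected squared error on $\mathcal E$ is therefore at most
$$Cs(\sigma^2+\tau^2)+4d^2\sigma^2e^{-\tau^2/(2\sigma^2)}\le C\psi.$$
Soft-thresholding is 1-Lipschitz, so (10) completes the proof. $\square$

### B.2. Proofs of the lower bounds

*Proof of Proposition 3.4(i).* Consider drifts $A=-\frac L2I+\epsilon B$ with $\|\epsilon B\|_{\rm op}\le L/4$. They satisfy $\|e^{tA}\|_{\rm op}\le e^{-Lt/4}$, so
$$\|\bar G\|_{\rm op}\le N\min\{T^2/2,\,2T/L\}\le3n.$$
By Girsanov's theorem, the Kullback–Leibler divergence between two such models is at most $\frac32n\|A-A'\|_2^2$.

If $d<1000$, compare $B=0$ with $B=e_1e_1^\top$, taking $\epsilon^2=(L^2\wedge n^{-1})/16$. The two-point bound gives risk at least $c\epsilon^2$. This suffices, because $d$ and $s$ are bounded.

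Now let $d\ge1000$. Put $r=1\vee\lfloor s/(1000d)\rfloor$, $p=\lfloor d/r\rfloor$ and $D=r^2p$. Then
$$p\ge1000,\qquad r+1\le s/d\le k,\qquad rd\ge D\ge rd/2\ge cs,\qquad p^2\ge ed^2/s.$$
Consider all $r\times r$ arrays of $p\times p$ permutation matrices, padded with zeros to size $d\times d$. There are $(p!)^{r^2}\ge(p/e)^D$ of them, and each is encoded by a word of length $D$ over $p$ letters. A Hamming ball of radius $D/2$ contains at most $2^Dp^{D/2}$ words. Greedy selection thus gives at least $(\sqrt p/(2e))^D\ge p^{D/4}$ arrays at mutual distance at least $D/2$.

We use the following consequence of Marcus, Spielman and Srivastava (2015): the edges of a bipartite graph of maximum degree $r$ can be signed so that the signed adjacency matrix has operator norm at most $2\sqrt r$. Sign each selected array in this way. Distinct resulting matrices satisfy $D/2\le\|B-B'\|_2^2\le4D$.

Take
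$$\epsilon^2=\frac{L^2}{64r}\wedge\frac{\log p}{100n}.$$
All the drifts then lie in $\Theta$, and their pairwise divergences are at most a quarter of the logarithm of their number. Fano's inequality gives risk at least $c\epsilon^2D\ge c(\psi\wedge L^2d)$. $\square$

*Proof of Proposition 3.4(ii).* Put $m=6N$. We use a prior under which $A_0$ has $\lfloor\min\{d/m,s/m^2\}\rfloor\ge1$ diagonal blocks of size $m$ and is zero elsewhere. The blocks are independent copies of
$$B=L\,O\operatorname{diag}(I_{m/2},-I_{m/2})\,O^\top,$$
where $O$ is Haar distributed on the orthogonal group. This prior is supported in $\Theta$, and the likelihood factorizes over the blocks.

Let $y_i$ be the coordinates of $x_i$ in one block. Since $B=B^\top$, $B^2=L^2I$ and $\operatorname{tr}B=0$, Itô's formula shows that the log-likelihood of the block is
$$\frac12\sum_i\big\{y_i(T)^\top By_i(T)-y_i(0)^\top By_i(0)\big\}-\frac{L^2}2\sum_i\int_0^T\|y_i\|_2^2\,dt.$$
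The last term does not depend on $B$.

Let $E$ be the span of all the vectors $y_i(0)$ and $y_i(T)$, and let $r=\dim E\le m/3$. The posterior is invariant under conjugation by orthogonal maps that fix $E$ pointwise. Its mean therefore has the form $\bar B=B_E\oplus\alpha I_{E^\perp}$. We have $\|B_E\|_{\rm op}\le L$, and $\operatorname{tr}\bar B=0$ gives $|\alpha|\le Lr/(m-r)$. Hence
$$\|\bar B\|_2^2\le L^2\Big(r+\frac{r^2}{m-r}\Big)\le\frac{L^2m}2.$$
Since $\|B\|_2^2=L^2m$, the posterior variance of each block is at least $L^2m/2$. Summing over the blocks proves the claim. $\square$

For the remaining parts, put $a=L/2$. For $b\in\{-a,a\}$ and $z\in\mathbb R$, let $P_{b,z}$ be the law on $C[0,T]$ of the scalar process
$$dy=(by+ze^{-bt})\,dt+dw,\qquad y(0)=0.$$

**Lemma B.1.** The conditional law of the path given $y(T)$ is the same under all $P_{b,z}$, and
$$y(T)\sim\mathcal N\Big(z\frac{\sinh(aT)}a,\ v_b\Big),\qquad v_b=\frac{e^{2bT}-1}{2b}.$$
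Moreover, the mixture of $P_{-a,z}$ over $z\sim\mathcal N(0,2a)$ equals $P_{a,0}$.

*Proof.* Let $f(t)=ze^{-bt}$. Integration by parts gives $\int f\,dy=f(T)y(T)+b\int fy\,dt$. The log-density with respect to Wiener measure is therefore
$$\frac b2\big(y(T)^2-T\big)+f(T)y(T)-\frac12\int_0^Tf^2dt-\frac{a^2}2\int_0^Ty^2dt.$$
The terms involving $(b,z)$ depend on the path only through $y(T)$, which proves the first claim. Solving the equation gives the law of $y(T)$. The last claim follows from $v_a-v_{-a}=2a\,(\sinh(aT)/a)^2$. $\square$

We also use two standard facts about a parameter that is uniform on $\{-a,a\}$. If the two conditional laws of the data are $Q_\pm$, its Bayes squared error is at least $a^2(1-\mathrm{TV}(Q_+,Q_-))$. Changing the joint law by $\eta$ in total variation changes that error by at most $4a^2\eta$.

*Proof of Proposition 3.4(iii).* Let $q=(d-2N)\wedge\lfloor s/(3N)\rfloor$, so that $q\ge c(d\wedge s/N)$. We use coordinates $u^+,u^-\in\mathbb R^N$ and $y_1,\dots,y_q\in\mathbb R$. The other coordinates have zero drift.

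Path $i$ starts at $u_i^+(0)=u_i^-(0)=R\zeta_i$, where $\zeta_i\sim\mathcal N(0,I_N)$, and at zero in all other coordinates. The matrix $Z$ with rows $\zeta_i^\top$ is observed and is almost surely invertible. The dynamics are
$$du^\pm=\pm au^\pm dt+dw^\pm,\qquad dy_l=\big(\sigma_lay_l+R^{-1}\langle\gamma_l,u^{-\sigma_l}\rangle\big)dt+dw_l.$$
Under the prior, the $\sigma_l$ are uniform signs and the $\gamma_l$ are uniform on the ball of radius $\tau$ in $\mathbb R^N$, all independent. Each row has at most $N+1\le k$ non-zero entries, and there are at most $2N+q(N+1)\le s$ in total. The operator norm is at most $a+\tau\sqrt q/R$. So the prior is supported in $\Theta$ for large $R$.

Define an auxiliary model by replacing $R^{-1}u_i^\pm(t)$ with $\zeta_ie^{\pm at}$ in the equations for the $y_l$. The law of $u_i^\pm(t)-R\zeta_ie^{\pm at}$ does not depend on $R$. By Girsanov's theorem, the divergence between the two joint laws of parameters and data is $O(R^{-2})$ for fixed $\tau$. By Pinsker's inequality, their total variation distance tends to zero as $R\to\infty$.

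In the auxiliary model, given $Z$, only the $N$ paths of $y_l$ carry information on $\sigma_l$. Given also the parameters, their law is $\bigotimes_iP_{\sigma_la,(Z\gamma_l)_i}$. By Lemma B.1, their vector of endpoints is sufficient. It has the law of
$$\frac{\sinh(aT)}aZ\gamma_l+\sqrt{v_{\sigma_la}}\,g,\qquad g\sim\mathcal N(0,I_N).$$
A fixed translation changes the uniform law on a ball of radius $\tau$ by $o(1)$ in total variation as $\tau\to\infty$. Since $Z$ is invertible, dominated convergence shows that the distance between the endpoint laws for $\sigma_l=\pm1$ tends to zero, also on average over $Z$.

Choose first $\tau$ and then $R$ large. Each of the $q$ diagonal entries $\sigma_la$ then has Bayes squared error at least $a^2/2$. $\square$

*Proof of Proposition 3.4(iv).* We use the first $N+1$ coordinates; the others have zero drift and start at zero. Make the orthogonal change of variables
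$$y=\frac{x^{(1)}-x^{(2)}}{\sqrt2},\qquad u=\Big(\frac{x^{(1)}+x^{(2)}}{\sqrt2},\,x^{(3)},\dots,x^{(N+1)}\Big)\in\mathbb R^N.$$
Let $y_i(0)=0$ and $u_i(0)=R\zeta_i$, with $\zeta_i$ and $Z$ as above.

With prior probability $1/2$, the drift of $(y,u)$ is $(ay,au)$. Otherwise it is
$$\big(-ay+\langle g,u\rangle,\ au-g_1ye_1\big),\qquad g=\gamma/R,\quad\gamma\sim\mathcal N(0,2aI_N).$$
In the second case, the drifts of $x^{(1)}$ and $x^{(2)}$ are
$$(a+g_1)x^{(2)}+\frac1{\sqrt2}\sum_{l=2}^Ng_lx^{(l+1)}\qquad\text{and}\qquad(a-g_1)x^{(1)}-\frac1{\sqrt2}\sum_{l=2}^Ng_lx^{(l+1)}.$$
Thus each row has at most $N\le k$ non-zero entries, and there are at most $3N\le s$ in total. The operator norm is at most $L$ with prior probability tending to one as $R\to\infty$. Conditioning on this event changes the joint law by $o(1)$.

Define an auxiliary model by deleting the term $g_1ye_1$ and replacing $\langle g,u_i(t)\rangle$ with $\langle\gamma,\zeta_i\rangle e^{at}$. As before, its divergence from the original model is $O(R^{-2})$.

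In the auxiliary model, given $Z$, only $(y_i)_{i\le N}$ is informative. By Lemma B.1, its law is in both cases a mixture of $\bigotimes_iP_{-a,z_i}$. The mixing law of $z$ is $\mathcal N(0,2aI_N)$ in the first case and $\mathcal N(0,2aZZ^\top)$ in the second.

For the unit vector $v=(e_1-e_2)/\sqrt2$, the quantity $v^\top A_0v$ equals $a$ in the first case and $-a$ in the second. For large $R$, its Bayes squared error is therefore at least
$$\frac{a^2}2\,\mathbb E\Big[1-\mathrm{TV}\big(\mathcal N(0,I_N),\mathcal N(0,ZZ^\top)\big)\Big].$$
The expectation is positive and depends only on $N$. $\square$

*Proof of Theorem 3.5.* Part (a) follows from Corollary 3.2(i) with $\bar k=k$ and Proposition 3.4(i). When $N\ge2k$, the default choice works as well. Part (b) follows from Corollary 3.2(ii) and Proposition 3.4(i) and (iii).

In (c), necessity is Proposition 3.4(iv). Sufficiency for $N\ge k+1$ is Corollary 3.2(i) with $\bar k=k$, since $n\to\infty$ as $T\to\infty$.

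It remains to treat $N=k=d$. Condition on the initial values. The $j$-th row of the maximum likelihood estimator has error $\Delta=G^{-1}M_j$. With $H=\bar G^{-1/2}G\bar G^{-1/2}$,
$$\|\Delta\|_G^2\le\frac{\|\bar G^{-1/2}M_j\|_2^2}{\lambda_{\min}(H)},\qquad \mathbb E\|\bar G^{-1/2}M_j\|_2^2=\mathbb E\operatorname{tr}H=d.$$

Let $0<\epsilon<1<\Lambda$, and let $C_d$ denote constants depending only on $d$. Lemma A.1 with $\alpha=\epsilon^{-2}$ gives $\mathbb P(\|v\|_H\le2\epsilon)\le C_d\epsilon^d$ for each unit vector $v$. The unit sphere has an $(\epsilon/\Lambda)$-net with at most $C_d(\Lambda/\epsilon)^{d-1}$ points. Separating the event $\operatorname{tr}H>\Lambda^2$, we get
$$\mathbb P(\lambda_{\min}(H)\le\epsilon^2)\le d/\Lambda^2+C_d\Lambda^{d-1}\epsilon.$$
Thus $\|\Delta\|_G$ is bounded in probability, uniformly in $A_0$, $T$ and the initial values.

Lemma A.2 with $V=\mathbb R^d$ gives $\lambda_{\min}(G)\ge cn$ with probability at least $1-e^{-N(1+LT)}$. Hence $\|\Delta\|_2\to0$ in probability, uniformly over $\Theta$ and the initial values. Projecting each row onto the ball of radius $L$ makes the loss bounded, so $\mathcal R\to0$. $\square$
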